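# THE MICHEL CONDITION CAN HOLD ON AN OPEN SET OF LOCALLY OPTIMAL EXTREMALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted infinite horizon problems with dynamics $\dot x=u$ in $\mathbb R^m$, a fixed initial state, and a smooth integrand that is periodic in $x$ and uniformly convex in $u$. A process is called $\rho$-optimal if a bounded smooth penalty, placed outside the $\rho$-neighbourhood of its trajectory, makes it uniformly overtaking optimal. Such a process satisfies the Michel condition and has a limiting co-state arc. It also passes every other condition that is necessary in the penalized problems and uses only the data in this neighbourhood.

For every $m\ge3$, every discount rate $r>0$ and every $\rho>0$, we construct a problem and an initial state for which the initial co-states of $\rho$-optimal processes contain an open subset of $\mathbb R^m$. For $m\ge2$, we also estimate the largest possible Hausdorff dimension of the set of these co-states for processes of mean speed at most $v$. It exceeds $m-1$ by a quantity of exact order $\min\{1,v/(r\rho)\}$, with constants depending only on $m$.

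## Introduction

For an infinite horizon problem with $m$ state variables and a fixed initial state, the Pontryagin Maximum Principle (PMP) leaves the initial co-state undetermined [8]. Transversality conditions at infinity are meant to cut down the resulting $m$-parameter family of extremals. Among them are the Aseev–Kryazhimskii formula [3, 4] and the limiting co-state arcs of Seierstad [17] and Khlopin [9]. For autonomous problems with discount rate $r$, there is also Michel's condition [14] on the maximized Hamiltonian:
$$-H[T]=\lambda r\int_T^\infty e^{-rt}f_0(x^*(t),u^*(t))\,dt .$$

Khlopin [10] proved that a uniformly overtaking optimal process with convergent cost has a co-state arc that is limiting and also satisfies the Michel condition. His motivation is a count of dimensions. The Michel condition is one scalar equation, so for $m>1$ it has to be combined with other conditions. We ask how many of the $m$ dimensions this combination, or any improvement of it, is guaranteed to remove.

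We show that for $m\ge3$ it may remove none. The Michel condition can hold identically on an open set of initial co-states, although the cost varies over this set. Moreover, each of these extremals is globally optimal in an autonomous problem that agrees with the given one on a tube of fixed radius $\rho$ around its trajectory. Therefore no further conclusion added to the theorem of [10] can reject any of them, as long as it is determined by the data on that tube. We also find, up to constants, how wide the tube must be to restore the count. In the worst case, a fraction of order $\min\{1,v/(r\rho)\}$ of the dimension that the Michel condition should remove survives.

The closest earlier result known to us is [11, Example 5.3]. It has an $m$-dimensional family of weakly overtaking optimal processes, but it relies on a cost that oscillates at infinity, so the convergence hypothesis of [10] fails. In our examples the costs of the extremals converge exponentially. For periodic problems, extremals with bounded velocity have been studied through the attractors of conformally symplectic flows [2, 13], and Arnaud and Fejoz [1] relate the non-isotropy of invariant submanifolds to entropy. Those works do not address local optimality of an open family issuing from one point. Chaotic *globally* optimal dynamics, and its relation to the discount, is studied in [5, 15].

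We borrow several ideas. The verification argument is Carathéodory's. Building an integrand around prescribed dynamics is in the spirit of [5, 12], and our smoothing of a convex function follows [7]. The recurrent part of the first example is a version of Plykin's attractor [16], obtained by Smale's surgery [18].

Section 1 gives the definitions, and Section 2 recalls the necessary conditions. The results are stated in Section 3. Section 4 contains three lemmas that turn a family of verification functions into a control problem. Sections 5 and 6 prove the two theorems.

## 1. Problem statement and definitions

Let $\mathbb X\triangleq\mathbb R^m$, $r>0$ and $b\in\mathbb X$. Consider the problem
$$\text{Minimize }\int_0^\infty e^{-rt}f_0(x,u)\,dt\quad\text{subject to }\dot x=u,\quad u\in\mathbb R^m,\quad x(0)=b.\tag{1}$$
Admissible controls are measurable and locally bounded. We identify a process with its trajectory.

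Call $f_0$ *regular* if it is $C^\infty$, is periodic in $x$ with respect to a lattice $\Lambda$ of full rank, and the eigenvalues of $\partial_u^2f_0$ lie between two positive constants. A regular integrand is bounded below. Hence the cost $J(x;T)$ on $[0,T]$ has a limit $J(x)\in\mathbb R\cup\{+\infty\}$ as $T\to\infty$.

A process $x^*$ is *uniformly overtaking optimal* if $J(x^*;T)-\inf_xJ(x;T)\to0$ as $T\to\infty$. A *penalty* is a smooth function $P:\mathbb X\to[0,\infty)$ that is bounded together with each of its derivatives. Denote by $\mathcal N_\rho(x)$ the open $\rho$-neighbourhood of the set $x([0,\infty))$.

**Definition 1.** A process $x^*$ is *$\rho$-optimal* if it is uniformly overtaking optimal for the integrand $f_0(x,u)+P(x)$, for some penalty $P$ that vanishes on $\mathcal N_\rho(x^*)$.

Such a process satisfies
$$J(x^*)\le J(x)\quad\text{for every process }x\text{ that stays in }\mathcal N_\rho(x^*).\tag{2}$$
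In particular, it is a strong local minimizer. Its cost is finite, by comparison with $x\equiv b$.

The *mean speed* of a process is $\limsup_{T\to\infty}T^{-1}\int_0^T|u|\,dt$. The symbol $\dim$ denotes Hausdorff dimension. We use its countable stability, and the equality $\dim(Z\times O)=\dim Z+k$ for nonempty $Z$ and nonempty open $O\subset\mathbb R^k$; see [6].

## 2. The Michel condition and limiting solutions

Set $\mathcal H(x,p)\triangleq\max_u\,(pu-f_0(x,u))$. This function is smooth and uniformly convex in $p$. Since the control is unconstrained, a nontrivial solution of the PMP has $\lambda>0$. With $\lambda=1$, the PMP reads
$$\psi=e^{-rt}\partial_uf_0(x,u),\qquad \dot\psi=e^{-rt}\partial_xf_0(x,u).\tag{3}$$
An extremal starting at $b$ and its initial co-state $\psi(0)$ determine each other.

Let $\tau_n\uparrow\infty$. The arc $\psi$ is *$\tau$-limiting* if, along a subsequence, it is the pointwise limit of the solutions of
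$$\dot\psi_n=e^{-rt}\partial_xf_0\big(x(t)+b_n-b,\,u(t)\big),\qquad\psi_n(\tau_n)=0,$$
for some $b_n\to b$. We need the following special case of [10, Theorem 3]. Formula (4) is due to Michel [14].

**Theorem 1.** *Let the integrand in (1) be the sum of a regular integrand and a penalty. Then every uniformly overtaking optimal process with finite cost has a co-state arc satisfying (3). This arc is $\tau$-limiting for every $\tau$, and*
$$-e^{-rT}\mathcal H\big(x(T),e^{rT}\psi(T)\big)=r\int_T^\infty e^{-rt}f_0(x,u)\,dt\qquad\forall T\ge0.\tag{4}$$

Call a condition on a process $x$ *$\rho$-local* if its validity does not change when the integrand is altered outside $\mathcal N_\rho(x)\times\mathbb R^m$. The conclusions of Theorem 1 are $\rho$-local for every $\rho>0$. So are the Aseev–Kryazhimskii formula and the Jacobi condition. Conditions involving the value function generally are not.

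By Definition 1, a $\rho$-optimal process satisfies every $\rho$-local condition that is necessary for uniformly overtaking optimality in the class of Theorem 1. In particular, it satisfies (3) and (4) with the unpenalized $f_0$, so
$$\mathcal H(b,\psi(0))=-rJ(x).\tag{5}$$

**Definition 2.** Let $\Psi(b,\rho,v)$ be the set of initial co-states of the $\rho$-optimal processes of mean speed at most $v$. For $\kappa>0$, let $D_m(\kappa)$ be the supremum of $\dim\Psi(b,\rho,v)$ over all regular $f_0$, all $b\in\mathbb X$, and all $r,\rho,v>0$ with $v/(r\rho)\le\kappa$.

By (5), the co-states of globally optimal processes lie in one level set of $\mathcal H(b,\cdot)$, which has dimension at most $m-1$. The count of dimensions suggests the same bound for $\Psi$.

## 3. The main result

**Theorem 2.** *For every $m\ge3$ there is a number $\kappa_m$ with the following property. For all $r,\rho>0$ there exist a regular integrand and a point $b$ such that $\Psi(b,\rho,\kappa_mr\rho)$ contains an open ball of $\mathbb R^m$. The controls of the corresponding processes are uniformly bounded.*

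**Theorem 3.** *One has $D_1\equiv0$. For every $m\ge2$ there is $c_m>0$ such that*
$$c_m\min\{1,\kappa\}\le D_m(\kappa)-(m-1)\le\min\{1,C_m\kappa\}\qquad\forall\kappa>0,$$
*where $C_m\triangleq3m\ln(1+4\sqrt m)$. Moreover, $D_m(\kappa)\to m$ as $\kappa\to\infty$.*

Thus Theorem 2 is false for $m=1$. For $m=2$, the dimension can be arbitrarily close to $2$; we do not know whether $\Psi$ can have interior points.

**Corollary 1.** *Every extremal with $\psi(0)$ in the ball of Theorem 2 is a strong local minimizer, satisfies the Michel condition, and has a co-state arc that is $\tau$-limiting for every $\tau$. It also satisfies*
$$\psi(T)=-\int_T^\infty e^{-rt}\partial_xf_0(x,u)\,dt,\qquad\lim_{T\to\infty}\psi(T)x(T)=0.$$
*The costs of these extremals fill a nondegenerate interval. For almost every $\psi(0)$ in the ball, the extremal does not minimize the cost in (1).*

*Proof.* The first assertions follow from (2) and Section 2. Since $u$ is bounded, (3) gives $\psi(t)=O(e^{-rt})$, while $x(t)=O(t)$. This yields both formulas. The last two assertions follow from (5) and the strict convexity of $\mathcal H(b,\cdot)$. $\Box$

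**Remark 1.** The initial state in Theorem 2 has to be special: for any regular $f_0$, the set $\bigcup_{\rho,v}\Psi(b,\rho,v)$ is Lebesgue null for almost every $b$.

Indeed, $p=e^{rt}\psi$ satisfies $\dot x=\partial_p\mathcal H$ and $\dot p=rp-\partial_x\mathcal H$, a system with divergence $mr$. By (4), the orbit of a $\rho$-optimal process stays in the compact subset $\{\mathcal H\le-\inf f_0\}$ of $(\mathbb X/\Lambda)\times\mathbb R^m$. The points whose forward orbits stay there form a compact forward invariant set (compare [13]). The flow multiplies its volume by $e^{mrt}$, so this volume is zero. The claim follows from Fubini's theorem.

## 4. Auxiliary lemmas

The substitution $\tilde x(t)=\alpha x(rt)$, with the integrand $f_0(x/\alpha,u/(\alpha r))$, turns a problem with discount rate $1$ into one with rate $r$. It replaces $(\rho,v)$ by $(\alpha\rho,\alpha rv)$ and multiplies the initial co-states by a constant. We may therefore take $r=1$ in all constructions.

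For a smooth function $V$, set
$$\ell_V(x,u)\triangleq V(x)-V'(x)u.$$
Say that $V$ *supports* an integrand $L$ at $(x,u_*)$ if $L(x,u)\ge\ell_V(x,u)$ for all $u$, with equality at $u=u_*$.

**Lemma 1.** *Let $f_0$ be regular, and let $x^*$ be a process with $x^*(t)\ne b$ for $t>0$. Let $V$ be bounded and continuous on $\mathcal N_{3\rho}(x^*)$, and smooth with bounded gradient off $b$. Suppose that $f_0\ge\ell_V$ over $\mathcal N_{3\rho}(x^*)\setminus\{b\}$, with equality along the process. Then $x^*$ is $\rho$-optimal.*

*Proof.* By mollifying indicator functions, choose smooth $\chi_1,\chi_2:\mathbb X\to[0,1]$ with bounded derivatives such that $\chi_j=1$ on $\mathcal N_{j\rho}(x^*)$ and $\operatorname{supp}\chi_j\subset\mathcal N_{(j+1)\rho}(x^*)$. The function $U\triangleq\chi_2V$ is bounded and Lipschitz on $\mathbb X$.

Let $A\ge0$ be an upper bound of $U(x)+\mathcal H(x,-U'(x))$, and put $P\triangleq A(1-\chi_1)$. Then $f_0+P\ge\ell_U$ for all $x\ne b$. By continuity, $f_0(b,0)\ge U(b)$. Along any process, both $\dot x$ and $\frac d{dt}U(x)$ vanish almost everywhere on $\{t:x(t)=b\}$. Hence
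$$e^{-t}(f_0+P)\ge-\frac d{dt}\big(e^{-t}U(x(t))\big)\quad\text{a.e.},$$
with equality for $x^*$. After integration over $[0,T]$, the penalized cost of $x^*$ exceeds the infimum by at most $2e^{-T}\sup|U|$. $\Box$

A *pencil* is a family of functions $V_s=V_0-sW+\frac12s^2a$ and vector fields $F_s$, smooth in $(x,s)$ on an open set, such that
$$(W-sa)'F_s=W-sa,\qquad a'F_s>a.\tag{6}$$
Here $V_0,W,a$ depend only on $x$. Conditions (6) say that the quadratic polynomial $\sigma\mapsto\ell_{V_\sigma}(x,F_s(x))$ has a nondegenerate maximum at $\sigma=s$.

In both examples, $V_s=\frac12z_s^2$ with $z_s=z_0(x)-se^{\theta(x)}$. Then $W=e^\theta z_0$ and $a=e^{2\theta}$, and (6) means that, along $F_s$,
$$\dot z_s=(1-\dot\theta)z_s,\qquad\dot\theta>1/2.\tag{7}$$

**Lemma 2.** *Let a pencil be defined near $\{x_0\}\times I$, where $I$ is a compact interval. Then there are a neighbourhood $O$ of $x_0$ and a smooth function $L$ on $O\times\mathbb R^m$, with the eigenvalues of $\partial_u^2L$ between two positive constants, such that $V_s$ supports $L$ at $(x,F_s(x))$ for all $x\in O$ and $s\in I$.*

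*Proof.* Take a slightly larger compact interval $I'$ with $I\subset\operatorname{int}I'$. Set
$$\Phi(x,u,s)\triangleq\ell_{V_s}(x,u)+\varepsilon|u-F_s(x)|^2,\qquad g\triangleq\max_{s\in I'}\Phi,\qquad Q\triangleq\{F_s(x_0):s\in I\}.$$
The derivative $\partial_s^2\ell_{V_s}=a-a'u$ does not depend on $s$ and is negative on $\{x_0\}\times Q$. Fix $\varepsilon>0$ so small that $\partial_s^2\Phi<0$ on $I'$ for all $(x,u)$ near this compact set.

For $x$ near $x_0$, $s\in I$ and $u=F_s(x)$, the point $s$ is critical for $\Phi(x,u,\cdot)$. It is therefore the unique maximizer, and $g=\ell_{V_s}$ there. Everywhere, $g\ge\ell_{V_s}$. By the implicit function theorem, $g$ is smooth near $\{x_0\}\times Q$.

The function $g-\varepsilon|u|^2$ is a maximum of affine functions of $u$ with bounded slopes. Hence the mollification $g_\delta$ of $g$ in $(x,u)$ has a bounded $u$-Hessian, with eigenvalues at least $2\varepsilon$. Take a compactly supported cutoff $\chi(u)$ equal to $1$ near $Q$, and a small ball $O$ about $x_0$, such that $g$ is smooth near $\overline O\times\operatorname{supp}\chi$. Put
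$$L\triangleq g_\delta+\chi(g-g_\delta).$$
The second term tends to zero in $C^2$ as $\delta\to0$. So $L$ has the required Hessian bounds for small $\delta$.

After shrinking $O$, we have $L=g$ near all points $(x,F_s(x))$ with $x\in O$ and $s\in I$. Thus the convex function $L(x,\cdot)-\ell_{V_s}(x,\cdot)$ has a local minimum equal to zero at $F_s(x)$. This minimum is global. $\Box$

**Remark 2.** The support property at $(x,u)$ and the Hessian bounds are preserved by finite convex combinations $\sum\varphi_j(x)L_j(x,u)$. Suppose that pencils are given near the points of a closed $\Lambda$-periodic set $K$, that they are periodic, and that they agree on overlaps up to a change of parameter. Apply Lemma 2 on a finite cover of $K/\Lambda$, use $|u|^2/2$ off $K$, and glue by a partition of unity on $\mathbb X/\Lambda$.

This gives a regular integrand that is supported over $K$ by all members of the pencils in a prescribed compact range. To cover that range throughout each element of the cover, one takes a slightly larger range at its centre.

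The last lemma focuses a pencil at one point. Each value of $s$ then produces an $(m-1)$-parameter family of processes.

**Lemma 3.** *Let $m\ge2$, let $f_0$ be regular with period lattice $\Lambda$, and let $0\in S\subset\mathbb R$. Let $B$ be the open ball of radius $\rho_0$ about $b$. Let a pencil be given on $B\times(-\rho_0,\rho_0)$ such that $V_s$ supports $f_0$ at $(x,F_s(x))$. Assume that $W(b)>0$, that $a>0$, and that the first component of $F_0(b)$ is positive.*

*Suppose that for all $s\in S\cap(-\rho_0,\rho_0)$ and $b'\in B$ there are a Lipschitz curve $x:[0,\infty)\to\mathbb X$ with $x(0)=b'$ and a smooth function $V$ on $\mathcal N_{\rho_0}(x)$, bounded together with its gradient, such that:*

*(a) $f_0\ge\ell_V$ over $\mathcal N_{\rho_0}(x)$, with equality along $(x,\dot x)$;*

*(b) $V=V_s$ on $B\cap\mathcal N_{\rho_0}(x)$, and $\dot x=F_s(x)$ while $x\in B$;*

*(c) the first coordinate of $x$ increases, and $|x(t)-b-\mu|\ge\rho_0$ for all $t\ge0$ and $\mu\in\Lambda\setminus\{0\}$.*

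*Then there are a regular integrand $\tilde f_0$, a number $\rho>0$, and a diffeomorphism $\Pi$ from a neighbourhood of $(0,e_1)$ in $\mathbb R\times\mathbb S^{m-1}$ onto an open subset of $\mathbb R^m$ with the following property. If $s\in S$, then $\Pi(s,\nu)$ is the initial co-state of a $\rho$-optimal process for $\tilde f_0$ starting at $b$. These processes have uniformly bounded controls on a fixed interval $[0,t_1]$, and afterwards coincide with curves from the hypothesis. The number $\rho$ depends only on $\rho_0$ and the pencil.*

*Proof.* **Coordinates.** Put $c\triangleq W(b)$. Since $W'F_0=W$, there are coordinates $y$ centred at $b$ such that $y_1=W-c$ and $y_2,\dots,y_m$ are first integrals of $F_0$. In them, $F_0=We_1$. Write $R\triangleq|y|$, and let $\Sigma[\alpha,\beta]$ be the segment $\alpha\le y_1\le\beta$ of the first axis.

Fix a small $\delta_0$ such that $\{R\le\delta_0\}$ lies in the chart and within distance $\rho_0/4$ of $b$. We may assume that the point $b^+$ with $y=\delta_0e_1$ has first Cartesian coordinate $b_1^+>b_1$. Choose $\delta<\delta_0/3$ and $\eta>0$ so that
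$$x_1<b_1^+-\eta\quad\text{on }\{R\le3\delta\}.\tag{8}$$

**A focused pencil.** For $y\ne0$, put
$$V_s^-\triangleq-\tfrac12(c+R+s)^2,\qquad F_s^-\triangleq(c+R+s)\,y/R.$$
This is a pencil with $W^-=c+R$ and $a^-=-1$. Completing the square shows that it supports the integrand $|\dot y|^2/2$, which is smooth at $b$ as well.

Take a smooth nonincreasing $\chi(R)$ equal to $1$ for $R\le\delta$ and to $0$ for $R\ge2\delta$. Set
$$\tilde V_s\triangleq\chi V_s^-+(1-\chi)V_s,\qquad G_s\triangleq\chi F_s^-+(1-\chi)F_s,$$
and denote the coefficients of $\tilde V_s$ by $\tilde W,\tilde a$. On the positive first axis, $\tilde W=W$ and $G_0=F_0$. There we have $\tilde W'G_0=\tilde W>0$ and
$$\tilde a'G_0-\tilde a=\chi+(1-\chi)(a'F_0-a)-(1+a)W\frac{d\chi}{dR}>0 .$$
Consequently, near $\Sigma[\delta,2\delta]\times\{0\}$, the functions $\tilde V_s$ and the fields
$$\tilde F_s\triangleq\frac{\tilde W-s\tilde a}{(\tilde W-s\tilde a)'G_s}\,G_s$$
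form a pencil. It agrees with $(V_s^-,F_s^-)$ for $R\le\delta$ and with $(V_s,F_s)$ for $R\ge2\delta$. We extend it by these formulas.

**The integrand.** Glue the following integrands by a subordinate partition of unity:

- $|\dot y|^2/2$ on $\{R<\delta\}$;
- those given by Lemma 2 for the new pencil, on finitely many open subsets of $\{0<R<3\delta\}$ that cover $\Sigma[\delta,2\delta]$;
- $f_0$ on the complement of $\Sigma[0,2\delta]$.

This changes $f_0$ only over $\{R<3\delta\}$. By (c) with $b'=b$ and $t=0$, the $\Lambda$-translates of this set are disjoint. Repeat the change periodically to obtain $\tilde f_0$.

The weight of $f_0$ vanishes near $\Sigma[0,2\delta]$, and the old and new pencils agree for $R\ge2\delta$. Hence there is a neighbourhood $O\subset B$ of $\Sigma[0,\delta_0]$ such that $\tilde V_s$ supports $\tilde f_0$ at $(x,\tilde F_s(x))$ for all $x\in O\setminus\{b\}$ and all small $s$. Choose $\rho$ so that $4\rho<\min\{\eta,\rho_0/4\}$ and $O$ contains the $4\rho$-neighbourhood of $\Sigma[0,\delta_0]$. The choices of $O$ and $\rho$ involve only $\rho_0$ and the pencil.

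**The processes.** For $(s,\nu)$ near $(0,e_1)$, start with $y(t)=(c+s)(e^t-1)\nu$, which is an integral curve of $F_s^-$, and continue along $\tilde F_s$. Call this curve $\tilde x$. For $(s,\nu)=(0,e_1)$, it is the orbit of $F_0$ and reaches $b^+$ at some time $t_1$.

In general, flow $\tilde x(t_1)$ backwards along $F_s$ for time $t_1$, to a point $b'$ near $b$. For $s\in S$, let $x,V$ correspond to $(s,b')$. By (b), $x(t_1)=\tilde x(t_1)$, and we set $\tilde x=x$ on $[t_1,\infty)$. Restrict $(s,\nu)$ so that, on $[0,t_1]$, both curves stay within $\rho/2$ of the central orbit.

Then $\mathcal N_{3\rho}(\tilde x)\subset\mathcal N_{\rho_0}(x)$, so $\tilde V\triangleq\chi V_s^-+(1-\chi)V$ is defined on $\mathcal N_{3\rho}(\tilde x)$. Points within $3\rho$ of $\tilde x([0,t_1])$ lie in $O$, and $\tilde V=\tilde V_s$ there. Points within $3\rho$ of $\tilde x([t_1,\infty))$ lie outside $\{R\le3\delta\}+\Lambda$, by (8) and (c). At these points, $\tilde f_0=f_0$ and $\tilde V=V$. Thus Lemma 1 applies, and $\tilde x$ is $\rho$-optimal.

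Finally, $\tilde f_0=|\dot y|^2/2$ at $b$. By (3), the initial co-state is $\Pi(s,\nu)=(c+s)\,\nu^{\top}y'(b)$. This map is a diffeomorphism near $(0,e_1)$. $\Box$

## 5. Proof of Theorem 2

We verify the hypotheses of Lemma 3 with $S=\mathbb R$. By (7), a trajectory with parameter $s$ keeps $z_s$ bounded, so trajectories with different parameters separate like $e^\theta$. We need to fold a whole interval of them so that their speeds remain bounded.

### 5.1. Choosing the coordinates

Write $x=(\theta,\zeta,w)\in\mathbb R\times\mathbb C\times\mathbb R^{m-3}$. The coordinate $w$ will be constant along the vector fields, and no function will depend on it. Put
$$\Gamma\triangleq\{(j+k\sqrt2)+i(j-k\sqrt2):j,k\in\mathbb Z\},\qquad g_\theta\xi\triangleq e^\theta\operatorname{Re}\xi+ie^{-\theta}\operatorname{Im}\xi,$$
and $\Gamma_\theta\triangleq g_\theta\Gamma$. The numbers $3\pm2\sqrt2$ are mutually inverse and conjugate in $\mathbb Z[\sqrt2]$. Hence $\Gamma_{\theta+h}=\Gamma_\theta$ for $h\triangleq\ln(3+2\sqrt2)>1$.

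Let $\wp_\theta$ be the Weierstrass function of the lattice $\Gamma_\theta$. We use two classical facts. Off $\frac12\Gamma_\theta$, it is holomorphic with nonzero derivative. Also, $\wp_\theta(\xi)=\wp_\theta(\xi')$ if and only if $\xi'\in\pm\xi+\Gamma_\theta$. Set
$$d(\theta,\xi)\triangleq\operatorname{dist}(\xi,\tfrac12\Gamma_\theta),\qquad\pi(\theta,\xi)\triangleq(\theta,\wp_\theta(\xi)).$$
On $\{d>0\}$, the map $\pi$ is a local diffeomorphism that commutes with the shift $\theta\mapsto\theta+h$. Its fibres are the orbits of the transformations
$$(\theta,\xi)\mapsto(\theta,\pm\xi+g_\theta\gamma),\qquad\gamma\in\Gamma.\tag{9}$$
The function $d$ is invariant under (9) and the shift. Each set $\{d\ge\varepsilon\}$ with $\varepsilon>0$ is compact modulo these transformations.

### 5.2. Constructing the integrand

Fix $\varepsilon\in(0,1/2)$ such that distinct points of $\frac12\Gamma_\theta$ are more than $12\varepsilon$ apart for all $\theta$. Let $\beta$ be smooth, equal to $1$ on $[0,4\varepsilon]$ and to $0$ on $[5\varepsilon,\infty)$. For each constant $C$, put $z\triangleq\operatorname{Re}\xi-Ce^\theta$ and consider the system
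$$\dot\theta=2,\qquad\dot\xi=2\bar\xi-3z+4i\sum_{\omega\in\frac12\Gamma_\theta}\beta(|\xi-\omega|)\operatorname{Im}(\xi-\omega),\qquad\dot w=0.\tag{10}$$
At most one term of the sum is nonzero. Taking real parts gives $\dot z=-z$. Thus (7) holds, and the functions $z^2/2$ with the fields (10) form a pencil.

The points of $\frac12\Gamma_\theta$ move according to $\dot\omega=2\bar\omega$. It follows that (9) preserves the pencil: it changes $C$ and replaces $z$ by $\pm z$. The shift of $\theta$ by $h$ only rescales $C$. Therefore $\pi$ carries the pencil to compatible local pencils near the set
$$K\triangleq\pi(\{d\ge\varepsilon\})\times\mathbb R^{m-3}.$$

The coordinate $\zeta$ is bounded on $K$. Take $\Lambda\triangleq h\mathbb Z\times M\mathbb Z^2\times\mathbb Z^{m-3}$ with $M>2\sup_K|\zeta|+1$. Remark 2, applied to $K+\Lambda$, gives a regular $f_0$ with the following property. At each point of $K$, every member $z^2/2$ with $|z|\le1$ at that point supports $f_0$ at the velocity given by (10). By compactness, these velocities and the gradients of these members are uniformly bounded.

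### 5.3. Trapping the trajectories

Let $b\triangleq(\pi(0,3\varepsilon),0)$. Near $b$, use the branch of $\pi^{-1}$ through $(0,3\varepsilon)$ and set $C=11\varepsilon/4+s$. Then $W(b)=z_0(b)=\varepsilon/4>0$.

Consider a solution of (10) with $s$ small and initial point near $b$. Extend it backwards to $\theta=-\theta_0$, where $\theta_0>0$ is small and fixed. Since $\dot z=-z$, we have $|z|\le\varepsilon/3$ along it.

While $\varepsilon\le d\le4\varepsilon$, the difference $\Delta=\xi-\omega$ from the nearest point of $\frac12\Gamma_\theta$ satisfies
$$\dot\Delta=2\bar\Delta+4i\operatorname{Im}\Delta-3z=2\Delta-3z,\qquad\frac{d}{dt}|\Delta|\ge2|\Delta|-3|z|\ge\varepsilon .$$
So $d$ grows at rate at least $\varepsilon$ until it reaches $4\varepsilon$, and it never falls below that value again. Initially $d$ is close to $3\varepsilon$, and $\dot\theta=2$. Hence
$$d\ge2\varepsilon\ \text{ for }\theta\ge-\theta_0,\qquad d\ge3.3\,\varepsilon\ \text{ for }\theta\ge1.\tag{11}$$

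### 5.4. Passing to the tubes

Parametrize the solution as $\xi(\theta)$, and let
$$\widehat{\mathcal N}\triangleq\{(\theta,\xi):\theta>-\theta_0,\ |\xi-\xi(\theta)|<\varepsilon\}.$$
On this set, $d>\varepsilon$ and $|z|<1$. The map $\pi$ is injective on it. Indeed, two distinct points of one of its discs are too close to differ by an element of $\Gamma_\theta$. Their sum is not in $\Gamma_\theta$ either, because their midpoint lies in the disc and so is not in $\frac12\Gamma_\theta$.

Thus $V\triangleq\frac12z^2\circ\pi^{-1}$ is well defined on $\pi(\widehat{\mathcal N})\times\mathbb R^{m-3}\subset K$ and is bounded with its gradient. By compactness, the image of each disc contains a disc of fixed radius about $\wp_\theta(\xi(\theta))$. The projected trajectory $x$ has uniformly bounded speed, and $\dot\theta=2$. Hence the domain of $V$ contains $\mathcal N_{\rho_0}(x)$ for some $\rho_0>0$ independent of the solution. This gives (a). After decreasing $\rho_0$, it also gives (b).

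It remains to check (c). At the points $b+(nh,0,0)$, $n\ge1$, we have $\theta>1$ and $d=3\varepsilon$. By (11), continuity and periodicity, the trajectories stay a fixed distance away from these points. All other nonzero translates of $b$ are separated from the trajectories by one of the coordinates $\theta,\zeta,w$. So (c) holds for small $\rho_0$.

Lemma 3 with $S=\mathbb R$ now gives an open set of initial co-states of $\rho$-optimal processes, with controls bounded by some number $v$. Put $\kappa_m\triangleq v/\rho$ and rescale as in Section 4. $\Box$

## 6. Proof of Theorem 3

### 6.1. The upper bound

In this subsection, $r>0$ is arbitrary. Let $x,\hat x$ be $\rho$-optimal processes with $\hat x([0,T])\subset\mathcal N_\rho(x)$. Apply (2) to the process that follows $\hat x$ until time $T$ and then stops. This gives
$$J(x)\le J(\hat x)+Ae^{-rT},\qquad A\triangleq\big(\sup f_0(\cdot,0)-\inf f_0\big)/r.\tag{12}$$

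Fix $v'>v$ and $n\in\mathbb N$. Let $Z_n$ be the set of costs of the $\rho$-optimal processes whose length on $[0,T]$ is at most $v'T$ for all $T\ge n$.

For such a process and such $T$, mark the points at arc lengths $0,\rho/3,2\rho/3,\dots$ reached by time $T$. Round them to a cubic grid of mesh $\rho/(3\sqrt m)$; the error is at most $\rho/6$. Call the resulting finite sequence the code of the process. Consecutive terms are at most $2\rho/3$ apart, so each term has at most $M\triangleq(1+4\sqrt m)^m$ possible successors. There are therefore at most $2M^{3v'T/\rho}$ codes.

If two processes have the same code, then up to time $T$ each stays within $2\rho/3$ of the other's trajectory. By (12), their costs differ by at most $Ae^{-rT}$. Letting $T\to\infty$, we obtain
$$\dim Z_n\le\frac{3v'\ln M}{r\rho}=C_m\frac{v'}{r\rho}.$$
For $m=1$, the set $x([0,T])$ is an interval, and its two rounded endpoints can serve as the code. There are $O(T^2)$ such codes, so $\dim Z_n=0$.

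By (5), $\Psi(b,\rho,v)\subset\bigcup_n\mathcal H(b,\cdot)^{-1}(-rZ_n)$. Away from its single critical point, $\mathcal H(b,\cdot)$ is locally a coordinate function. Hence $\dim\Psi\le m-1+\sup_n\dim Z_n$. Letting $v'\downarrow v$ proves the upper bound and the equality $D_1\equiv0$.

### 6.2. A Cantor family of curves

Now let $m\ge2$ and $r=1$. Write $x=(x_1,q,w)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$. Fix $N>2$ and put
$$h\triangleq\ln N>0.69,\qquad\gamma\triangleq\min\{1/3,\,1-2/N\}.$$
Let $\theta=\theta(x_1)$ be an increasing diffeomorphism of $\mathbb R$ such that $\theta(x_1+1)=\theta(x_1)+h$, and $\theta=x_1$ on $[-0.01,0.65]$.

Take smooth nonnegative $h$-periodic functions $k_1,k_2,k_3$ of $\theta$. Within $[0,h]$, let their supports lie in $(0.1,0.2)$, $(0.3,0.4)$ and $(0.5,0.6)$, respectively, and let
$$\int_0^hk_1\,d\theta=\ln\frac{20}\gamma,\qquad\int_0^hk_2\,d\theta=2,\qquad\int_0^he^{-\theta}k_3\,d\theta=1-\frac1N .$$

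For a sequence of signs $(\sigma_n)_{n\ge0}$, define a curve $q=Y(\theta)+E(\theta)$ by
$$\frac{dY}{d\theta}=Y-\sigma k_3,\qquad\frac{dE}{d\theta}=-k_1E+\sigma k_2,\tag{13}$$
where $\sigma=\sigma_n$ on $[nh,(n+1)h]$. The initial values satisfy $|E(0)|\le10$ and $Y(0)=(1-1/N)\sum_n\sigma_nN^{-n}$. We use $\sigma_0$ on $[-0.01,0]$ as well.

By induction, $Y(nh)=(1-1/N)\sum_{j\ge0}\sigma_{n+j}N^{-j}$. Hence $\gamma\le\sigma_nY(nh)\le1$. On the $n$-th period, (13) gives the following estimates.

- We have $\sigma_nY\ge\gamma$ up to $nh+0.5$. Integrating backwards from $(n+1)h$ gives $\sigma_nY\ge-1$ throughout the period.
- We have $|Y|\le e^{0.6}<2$ up to $nh+0.6$, and $|Y|\le e^{\theta-(n+1)h}$ afterwards.
- We have $|E|\le\gamma/2$ at $nh+0.2$. Then $\sigma_nE$ increases by $2$ before $nh+0.4$ and is constant for the rest of the period. In particular, $|E|\le3$ at the start of the next period.

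Consequently,
$$\sigma_nq\ge\gamma/2\ \text{ on }[nh+0.2,(n+1)h],\qquad|q|\le12\ \text{ always},\qquad|q|\le5\ \text{ for }\theta\ge0.2.\tag{14}$$

### 6.3. Constructing the integrand

Let $K$ be the slab $\{|q|\le13\}$ with the open set
$$\{|q|<\gamma/4,\ x_1\in(0.25,0.62)+\mathbb Z\}$$
removed. Near each point of $K$, either $k_2=k_3=0$ or $\sigma\triangleq\operatorname{sign}q$ is constant. So the first equation in (13) is locally well defined, with solutions $Y_s=Y_0+se^\theta$.

Put $A\triangleq19+18\max k_1+\max k_2$, and set
$$E\triangleq q-Y_s,\qquad z_s\triangleq A+E,\qquad V_s\triangleq z_s^2/2.$$
Define $F_s$ by (13), by $\dot w=0$, and by the time parametrization
$$\frac{dt}{d\theta}=1+\frac{-k_1E+\sigma k_2}{A+E}.\tag{15}$$
For $|q|\le14$ and $|Y_s|\le4$, the right-hand side lies in $(0,2)$. Also, $dz_s/d\theta=(dt/d\theta-1)z_s$. Thus (7) holds.

Apply Remark 2 to $K+\Lambda$, where $\Lambda\triangleq\mathbb Z\times100\mathbb Z\times\mathbb Z^{m-2}$. We obtain a regular $f_0$ that is supported over $K$ by all members with $|Y_s|\le2$.

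Take $b\triangleq(0,10,0)$ and $\rho_0\triangleq\gamma/100$. Near $b$, let $Y_s=(1+s)e^\theta$; then $W(b)=A+9>0$. Put
$$S\triangleq\Big\{(1-1/N)\sum_n\sigma_nN^{-n}-1:\ \sigma_n=\pm1\Big\}.$$
This self-similar Cantor set contains $0$. Its intersection with any neighbourhood of $0$ has dimension $\ln2/h$; see [6].

For $s\in S$ with $|s|<\rho_0$, and $|b'-b|<\rho_0$, take the curve (13) through $b'$, parametrized by (15). It has $8<E(0)<10$. Put $V\triangleq\frac12(A+q-Y(\theta))^2$.

By (14), the $\rho_0$-neighbourhood of this curve lies in $K$. In this neighbourhood, $\operatorname{sign}q=\sigma_n$ whenever $x_1\in n+[0.25,0.62]$. Hence $V$ is locally a member of the pencil, with $|Y|\le2$. This gives (a) and (b). Condition (c) follows from the bounds on $|q|$ in (14), since $x_1$ increases and $w$ is constant.

### 6.4. Counting the dimension

By (15), $t-\theta-\ln(A+E)$ is constant along each curve. Thus $t-\theta$ is bounded. On each period after the first, the total variations of $x_1$ and $E$ are at most $1$ and $5$. That of $Y$ is at most
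$$\int|Y|\,d\theta+\int k_3\,d\theta\le2.2+e^{0.6}<5.$$
So the mean speed is at most $11/h$. Lemma 3 now gives a regular integrand and a number $\rho>0$ with
$$\dim\Psi(b,\rho,11/h)\ge m-1+\frac{\ln2}h.\tag{16}$$
Letting $N\downarrow2$ and using the monotonicity of $D_m$, we obtain $D_m(\kappa)\to m$.

For $N\ge3$, we have $\gamma=1/3$, and the restrictions of $k_1,k_2$ to $[0,0.6]$ can be chosen independently of $N$. Then $A$, $\rho_0$ and the pencil near $b$ do not depend on $N$. By Lemma 3, neither does $\rho$; denote it by $\rho_m$. Taking $h=11/(\rho_m\kappa)$ in (16) gives
$$D_m(\kappa)\ge m-1+\frac{\rho_m\ln2}{11}\,\kappa\qquad\text{for }0<\kappa\le\frac{11}{\rho_m\ln3}.$$
Monotonicity of $D_m$ gives the lower bound for the remaining $\kappa$, with a suitable $c_m>0$. $\Box$

## References

1. M.-C. Arnaud, J. Fejoz, Invariant submanifolds of conformal symplectic dynamics, arXiv:2110.05062.
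2. M.-C. Arnaud, V. Humilière, C. Viterbo, Higher dimensional Birkhoff attractors (with an appendix by M. Zavidovique), arXiv:2404.00804.
3. S. M. Aseev, A. V. Kryazhimskii, The Pontryagin maximum principle and optimal economic growth problems, *Proc. Steklov Inst. Math.* 257 (2007), 1–255.
4. S. M. Aseev, V. M. Veliov, Another view of the maximum principle for infinite-horizon optimal control problems in economics, *Russian Math. Surveys* 74 (2019), 963–1011.
5. M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, *J. Econom. Theory* 40 (1986), 26–39.
6. K. Falconer, *Fractal Geometry*, 2nd ed., Wiley, 2003.
7. M. Ghomi, The problem of optimal smoothing for convex functions, *Proc. Amer. Math. Soc.* 130 (2002), 2255–2259.
8. H. Halkin, Necessary conditions for optimal control problems with infinite horizons, *Econometrica* 42 (1974), 267–272.
9. D. V. Khlopin, Necessity of limiting co-state arcs in Bolza-type infinite horizon problem, *Optimization* 64 (2015), 2417–2440.
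10. D. V. Khlopin, On Hamiltonian as limiting gradient in infinite horizon problem, arXiv preprint, March 2015.
11. D. V. Khlopin, Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions, arXiv:1910.12092, version of October 2020.
12. R. Mañé, On the minimizing measures of Lagrangian dynamical systems, *Nonlinearity* 5 (1992), 623–638.
13. S. Marò, A. Sorrentino, Aubry–Mather theory for conformally symplectic systems, arXiv:1607.02943.
14. P. Michel, On the transversality condition in infinite horizon optimal problems, *Econometrica* 50 (1982), 975–985.
15. T. Mitra, On the relationship between discounting and complicated behavior in dynamic optimization models, *J. Econ. Behav. Organ.* 33 (1998), 421–434.
16. R. V. Plykin, Sources and sinks of A-diffeomorphisms of surfaces, *Math. USSR-Sb.* 23 (1974), 233–253.
17. A. Seierstad, Necessary conditions for nonsmooth, infinite-horizon optimal control problems, *J. Optim. Theory Appl.* 103 (1999), 201–229.
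18. S. Smale, Differentiable dynamical systems, *Bull. Amer. Math. Soc.* 73 (1967), 747–817.
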